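# A Short Proof of the Porosity Theorem for Symmetric Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the proper, lower semi-continuous, bounded below functions on a complete metric space that are invariant under a continuous involution, with the metric of uniform convergence. Zaslavski proved that the functions whose minimization problem is not well-posed up to the symmetry form a σ-porous set, both in this space and in its subspace of finite continuous functions. We give a short, self-contained proof of this theorem. Approximate minimizers are compared with each other, so that a single estimate yields existence, uniqueness up to symmetry, and stability. In the lower semi-continuous case, a small change in the argument shows that the exceptional set is even porous.

**Keywords:** complete metric space; involution; porous set; well-posed problem

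## 1. Introduction

This note concerns the problem

$$f(x)\to\min,\quad x\in X,$$

where $(X,\rho)$ is a complete metric space and $f$ is proper, lower semi-continuous, bounded below and invariant under a continuous involution $T$ of $X$. The minimizers form a union of orbits $\{x,T(x)\}$, so one can ask for uniqueness only up to $T$.

Such problems originate in crystallography [1]. Zaslavski showed in [2] that, for a generic $f$, the minimizers form a single orbit. In [3] he proved that well-posedness fails only on a σ-porous set; see also the monograph [4] for the wider subject. Without symmetry, the corresponding results are the variational principle of Deville, Godefroy and Zizler [5] and its porosity version by Deville and Revalski [6], which Bachir [7] extended to pseudometric spaces.

Our point of comparison is the proof in [3]. It finds centers $x_n$ such that, for every sufficiently good approximate minimizer $z$, one of the points $z$, $T(z)$ is within $1/n$ of $x_n$. This controls only one unspecified point of each orbit, since $T$ need not be uniformly continuous. Existence then requires a diagonal extraction of subsequences. Uniqueness and stability each require a comparison of two orbits through the centers, involving four distances.

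We use no centers. We require instead that

$$\rho(x,\{y,T(y)\})\ \text{ be small for all approximate minimizers } x \text{ and } y.$$

This condition is no harder to obtain by perturbation, and it is much easier to use. Taking $x$ and $y$ to be consecutive terms of a minimizing sequence produces a Cauchy sequence. Taking $y$ to be its limit gives uniqueness and stability together. The diagonal extraction and both comparisons disappear, and the porosity constant no longer depends on $n$. We also need no invariant metric, quotient space or variational principle, all of which would enter a reduction to [6].

The other ingredients are classical. Perturbing by a bump at an approximate minimizer is the method of [5,6], and a symmetrized truncated distance serves this purpose in [3]. Lemma 1 is a standard estimate; compare [8, Lemma 2.2]. Lemma 2 is a symmetric counterpart of the Furi–Vignoli diameter criterion [9]. Its choice of orbit representatives imitates the usual proof that a quotient of a Banach space is complete. Everything we use is proved below.

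## 2. The Main Result

Let $(Y,d)$ be a metric space, with closed balls $B_d(y,r)$. A set $E\subset Y$ is *porous* if there are $\alpha\in(0,1]$ and $r_0>0$ such that, whenever $y\in Y$ and $0<r\le r_0$, the set $B_d(y,r)\setminus E$ contains a ball $B_d(z,\alpha r)$. A countable union of porous sets is *σ-porous*.

Fix a nonempty complete metric space $(X,\rho)$ and a continuous map $T:X\to X$ with $T\circ T=\mathrm{id}$. Write

$$O(x)=\{x,T(x)\},\qquad \rho(x,C)=\inf_{y\in C}\rho(x,y).$$

Let $\mathcal M_l$ consist of the lower semi-continuous functions $f:X\to\mathbb R\cup\{\infty\}$ that are bounded below and proper (not identically $\infty$). It carries the metric $d$ given by

$$\tilde d(f,g)=\sup_{x\in X}|f(x)-g(x)|,\qquad d(f,g)=\frac{\tilde d(f,g)}{1+\tilde d(f,g)},$$

where $|\infty-\infty|=0$, and $d=1$ if $\tilde d=\infty$. In particular,

$$d\le\tilde d,\qquad\text{and}\qquad \tilde d\le 2d\ \text{ whenever } d\le 1/2. \tag{1}$$

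Put $\mathcal M_{l,T}=\{f\in\mathcal M_l: f\circ T=f\}$, and let $\mathcal M_{c,T}$ be the set of its finite-valued continuous members.

Following [3], we call the minimization problem for $f\in\mathcal M_{l,T}$ *well-posed with respect to* $(\mathcal M_l,d)$ if some $x_f\in X$ has these two properties:

(a) The set of minimizers of $f$ is $O(x_f)$.

(b) For each $\epsilon>0$ there are $\delta>0$ and an open neighborhood $\mathcal U$ of $f$ in $\mathcal M_l$ such that $g\in\mathcal U$ and $g(z)\le\inf(g)+\delta$ imply

$$|g(z)-f(x_f)|\le\epsilon,\qquad \min\{\rho(z,O(x_f)),\ \rho(T(z),O(x_f))\}\le\epsilon.$$

**Theorem 1** (Zaslavski [3]). *Let $\mathcal A=\mathcal M_{l,T}$ or $\mathcal A=\mathcal M_{c,T}$. For all $f\in\mathcal A$ outside a σ-porous subset of $(\mathcal A,d)$, the minimization problem for $f$ is well-posed with respect to $(\mathcal M_l,d)$.*

## 3. Auxiliary Results

For $f\in\mathcal M_l$ and $\delta>0$, consider the nonempty set

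$$S_f(\delta)=\{x\in X: f(x)\le\inf(f)+\delta\}.$$

Define the *width* of a nonempty set $V\subset X$ by

$$w(V)=\sup_{x,y\in V}\rho(x,O(y)).$$

Passing to a subset cannot increase the width.

**Lemma 1.** *Let $f,g\in\mathcal M_l$ and $\delta>0$ satisfy $\tilde d(f,g)\le\delta$. If $z\in S_g(\delta)$, then $|g(z)-\inf(f)|\le2\delta$ and $z\in S_f(3\delta)$.*

**Proof.** The infima of $f$ and $g$ differ by at most $\delta$, so $\inf(f)-\delta\le g(z)\le\inf(f)+2\delta$. Moreover, $f(z)\le g(z)+\delta$. □

**Lemma 2.** *If $f\in\mathcal M_{l,T}$ and $w(S_f(\delta))\to0$ as $\delta\downarrow0$, then the minimization problem for $f$ is well-posed with respect to $(\mathcal M_l,d)$.*

**Proof.** Choose $\delta_n\downarrow0$ with $w(S_f(\delta_n))\le2^{-n}$, and pick $x_1\in S_f(\delta_1)$. Given $x_n\in S_f(\delta_n)$, take any $y\in S_f(\delta_{n+1})\subset S_f(\delta_n)$. One of the points $y$, $T(y)$ is within $2^{-n}$ of $x_n$; call it $x_{n+1}$. It belongs to $S_f(\delta_{n+1})$ because $f\circ T=f$.

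The sequence $(x_n)$ is Cauchy. Its limit $x_f$ minimizes $f$ by lower semi-continuity, and hence so does $T(x_f)$. Since $x_f$ lies in every $S_f(\delta)$, the definition of width gives

$$\rho(z,O(x_f))\le w(S_f(\delta))\qquad\text{for all }\delta>0,\ z\in S_f(\delta). \tag{2}$$

If $z$ is a minimizer, letting $\delta\downarrow0$ in (2) gives $z\in O(x_f)$. This proves (a).

Given $\epsilon>0$, choose $\delta\in(0,\epsilon/2]$ with $w(S_f(3\delta))\le\epsilon$. Lemma 1 and (2), the latter applied with $3\delta$, give (b) for the open neighborhood $\mathcal U=\{g\in\mathcal M_l:\tilde d(f,g)<\delta\}$. □

## 4. Proof of Theorem 1

For $n\ge1$, let

$$E_n=\{f\in\mathcal A:\ w(S_f(\delta))>1/n\ \text{ for all }\delta>0\}.$$

Lemma 2 applies to every $f\in\mathcal A\setminus\bigcup_n E_n$. It therefore suffices to show that each $E_n$ is porous. We do so with $\alpha=1/10$ and $r_0=1$.

Let $f\in\mathcal A$ and $0<r\le1$. Put $s=r/5$ and choose $a\in X$ with $f(a)<\inf(f)+s$. By continuity of $T$ at $a$, there is a ball $U=B_\rho(a,\eta)$, $\eta>0$, such that *both* $U$ and $T(U)$ have diameter at most $1/n$. Let $V=U\cup T(U)$. The orbit of any point of $V$ meets both $U$ and $T(U)$, so $w(V)\le1/n$.

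Define

$$h(x)=f(x)+4s\min\{1,\ \rho(x,a)/\eta,\ \rho(T(x),a)/\eta\}. \tag{3}$$

The added term is continuous and $T$-invariant, takes values in $[0,4s]$, and vanishes at $a$. Thus $h\in\mathcal A$ and $\tilde d(h,f)\le4s$. If $x\notin V$, then neither $x$ nor $T(x)$ lies in $U$, so

$$h(x)=f(x)+4s>f(a)+3s=h(a)+3s\ge\inf(h)+3s.$$

Hence $S_h(3s)\subset V$.

Now let $g\in\mathcal A$ satisfy $d(g,h)\le r/10$. By (1), $\tilde d(g,h)\le s$, and so $d(g,f)\le5s=r$. By Lemma 1,

$$S_g(s)\subset S_h(3s)\subset V, \tag{4}$$

so $g\notin E_n$. Therefore $B_d(h,r/10)\subset B_d(f,r)\setminus E_n$ in $\mathcal A$, which completes the proof. □

**Remark 1.** For $\mathcal A=\mathcal M_{l,T}$, the whole set $\bigcup_nE_n$ is porous. In the argument above, take $V=O(a)$ and replace (3) by $h=f+4s\,\mathbf 1_{X\setminus V}$. This function belongs to $\mathcal M_{l,T}$ because $V$ is closed and $T$-invariant. Inclusion (4) follows as before, and now $w(V)=0$. Thus the single ball $B_d(h,r/10)\subset B_d(f,r)$ misses every $E_n$.

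**Remark 2.** For $\mathcal A=\mathcal M_{c,T}$, "σ-porous" cannot in general be replaced by "porous". Let $X=[-1,1]$ and $T(x)=-x$. For $f\in\mathcal M_{c,T}$ and $t>0$, the function $\max\{f,\inf(f)+t\}$ belongs to $\mathcal M_{c,T}$, lies within $t$ of $f$, and is minimal on a nondegenerate interval. The functions violating (a) are therefore dense, so they do not lie in a porous set.
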